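\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ones}{\bm 1}
\newcommand{\bb}{\bm b}
\newcommand{\bff}{\bm f}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the bounds and formulas\\ for cut-edge centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the results of [Bini, Kirkland, Latouche, Meini, 2024] on the Kemeny-based centrality of a cut-edge in a connected undirected graph. By evaluating one trace in a suitable basis, the centrality is shown to be a Rayleigh quotient, and its spectral bounds follow at once. On a tree the quotient is a sum of squares. For unit edge weights this sum telescopes, and gives the known expressions for one-path graphs and for trees with three branches. The same computation covers every unweighted tree. The only tool is the spectral theorem.
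\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, possibly with weights and loops, and let $\kappa(G)$ be its Kemeny's constant. If a cut-edge $e$ is replaced by two loops of the same weight, one at each endpoint, then $G$ splits into connected graphs $\widehat G_1$ and $\widehat G_2$. Bini, Kirkland, Latouche and Meini \cite{bklm} studied the centrality
\begin{equation}\label{eq:def}
c(e)=\kappa(G)-\kappa(\widehat G_1)-\kappa(\widehat G_2),
\end{equation}
which is the limit of a regularized measure due to Altafini et al.~\cite{abcmp}. Their main results are the bounds
\begin{equation}\label{eq:bounds}
\frac1{1-\lambda_1}\le c(e)\le\frac1{1-\lambda_{n-1}},
\end{equation}
where $\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n=1$ are the eigenvalues of the random walk on $G$, and explicit expressions of $c(e)$ for one-path graphs and for trees with three branches \cite[Theorems 4, 7 and 12]{bklm}.

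In that paper the bounds come from eigenvalue interlacing, while the explicit expressions are found by evaluating the three terms of \eqref{eq:def} separately. For three branches this takes the spanning forest formula of \cite{kz}, its extension to graphs with a loop, an identity for distance matrices of trees, sums of Toeplitz and Hankel blocks, and a formula for birth-death chains. One can shorten that computation by writing the forest formula as a sum over the edges of the tree, as in \cite{zeng}. This still requires the forest formula, now with loops, and a separate argument for \eqref{eq:bounds}.

In this note we obtain all three results, in full generality, from one observation: the walks before and after the cut act in the same way on any vector with equal entries at the endpoints of $e$. It shows in a few lines that $c(e)$ is a Rayleigh quotient. We need no interlacing, forests, distance matrices or matrix inversion formulas, and none of the three constants in \eqref{eq:def} has to be evaluated.

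The quotient itself is not new. Bini, Durastante, Kim and Meini \cite[Theorem 3.3]{bdkm} express the difference between Kemeny's constant of a chain and those of two stochastic complements, by means of block inversion, the Sherman--Morrison formula and an auxiliary linear system. Together with \cite[Theorem 3]{bklm}, their result gives identity \eqref{eq:ray} below. Bini, Meini and Poloni \cite[Theorem 3]{bmp} arrive at the same quotient, stated there with a different constant factor, by expanding in the regularization parameter, and they deduce spectral bounds from it. A related decomposition of Kemeny's constant along bridges is given in \cite{bck}. Our contribution is the direct proof of \eqref{eq:ray}, and its use to reduce the explicit expressions to a telescoping sum.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:tree} contains the one fact needed about trees. Section~\ref{sec:cut} proves the identity and the bounds. Sections~\ref{sec:path} and~\ref{sec:three} treat one-path graphs and three branches, and Section~\ref{sec:gen} treats arbitrary unweighted trees. Section~\ref{sec:conc} concludes. The remarks recover some auxiliary statements of \cite{bklm} and are not used in the proofs.

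\section{Preliminaries}\label{sec:prel}
Let $A=(a_{ij})$ be the symmetric nonnegative adjacency matrix of $G$. By an \emph{edge} we always mean a pair $g=\{i,j\}$ of distinct vertices with weight $a_g=a_{ij}>0$; loops are the diagonal entries of $A$. Put $d_i=\sum_j a_{ij}$, $D=\diag(d_1,\dots,d_n)$ and $P=D^{-1}A$. For $S\subseteq V$, let $\ones_S$ be its indicator vector and let $\vol(S)=\sum_{i\in S}d_i$. We write $\ones$ for $\ones_V$.

Orthogonality always refers to the inner product $\ip{\bx}{\by}=\bx^\top D\by$, for which $P$ is self-adjoint. Expanding $\bx^\top(D-A)\by$ gives
\begin{equation}\label{eq:energy}
\ip{\bx}{(I-P)\by}=\sum_{\{i,j\}\in E}a_{ij}(x_i-x_j)(y_i-y_j).
\end{equation}
Thus $I-P$ is positive semidefinite and, since $G$ is connected, its kernel consists of the constant vectors.

\subsection{Kemeny's constant}
Let $Z$ be the inverse of $I-P$ on the subspace $\ones^\perp$. Kemeny's constant is
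\[
\kappa(G)=\sum_{j=1}^{n-1}\frac1{1-\lambda_j}=\trace Z,
\]
and it is $0$ for a single vertex with a loop. If $(I-P)\bx=\bb$, then $\bb\perp\ones$ and $\bx-Z\bb$ is constant. Hence
\begin{equation}\label{eq:solve}
(I-P)\bx=\bb\quad\Longrightarrow\quad\ip{\bb}{Z\bb}=\ip{\bb}{\bx}.
\end{equation}

\section{Tree graphs with loops}\label{sec:tree}
Removing an edge from a tree divides the vertices into two sets, the \emph{sides} of that edge. The following lemma is the familiar expression for the energy of an electrical current \cite{ds}.

\begin{lemma}\label{lem:tree}
Let $G$ be a weighted tree, possibly with loops, and let $S_g$ be either side of the edge $g$. For every $\bb\perp\ones$,
\[
\ip{\bb}{Z\bb}=\sum_{g\in E}\frac{\ip{\ones_{S_g}}{\bb}^2}{a_g}.
\]
\end{lemma}
\begin{proof}
Let $\bx=Z\bb$, so that $\bb=(I-P)\bx$. The only edge leaving $S_g$ is $g=\{i,j\}$, so \eqref{eq:energy} gives $\ip{\ones_{S_g}}{\bb}=\pm a_g(x_i-x_j)$. The sum is therefore $\sum_{\{i,j\}\in E}a_{ij}(x_i-x_j)^2$, which equals $\ip{\bx}{\bb}$ by \eqref{eq:energy}.
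\end{proof}

\section{Centrality of cut-edges}\label{sec:cut}
Let $e=\{u,v\}$ be a cut-edge of $G$, and let $V_1\ni u$ and $V_2\ni v$ be the vertex sets of $\widehat G_1$ and $\widehat G_2$. Replacing $e$ by two loops preserves the degrees. So the transition matrix $\widehat P=\diag(\widehat P_1,\widehat P_2)$ of the resulting graph is self-adjoint for the same inner product as $P$. The new walk differs from the old one only in that it stays in place instead of crossing $e$. Therefore
\begin{equation}\label{eq:key}
P\bx=\widehat P\bx\qquad\text{whenever }x_u=x_v.
\end{equation}
Set $w_k=\vol(V_k)$ for $k=1,2$, and
\[
w=w_1+w_2,\qquad \bff=\frac{\ones_{V_1}}{w_1}-\frac{\ones_{V_2}}{w_2}.
\]
Then $\bff\perp\ones$ and $\ip{\bff}{\bff}=w/(w_1w_2)$.

\begin{theorem}\label{th:ray}
Let $e$ be a cut-edge of a connected weighted graph, possibly with loops. Then
\begin{equation}\label{eq:ray}
c(e)=\frac{\ip{\bff}{Z\bff}}{\ip{\bff}{\bff}}.
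\end{equation}
In particular, the bounds \eqref{eq:bounds} hold.
\end{theorem}
\begin{proof}
The kernel of $I-\widehat P$ is spanned by $\ones_{V_1}$ and $\ones_{V_2}$, or equivalently by $\ones$ and $\bff$. Take an orthonormal basis $\bb_1,\dots,\bb_{n-2}$ of its orthogonal complement with $\widehat P\bb_j=\mu_j\bb_j$. The $\mu_j$ are the eigenvalues of $\widehat P_1$ and $\widehat P_2$ other than $1$.

Given $j$, choose the scalar $t$ so that $\bx=\bb_j+t\ones_{V_1}$ satisfies $x_u=x_v$. By \eqref{eq:key},
\[
(I-P)\bx=(I-\widehat P)\bx=(1-\mu_j)\bb_j .
\]
Since $\ip{\bb_j}{\bx}=1$, it follows from \eqref{eq:solve} that $\ip{\bb_j}{Z\bb_j}=1/(1-\mu_j)$. The trace of $Z$ in the orthogonal basis $\bb_1,\dots,\bb_{n-2},\bff$ of $\ones^\perp$ is thus
\[
\kappa(G)=\sum_{j=1}^{n-2}\frac1{1-\mu_j}+\frac{\ip{\bff}{Z\bff}}{\ip{\bff}{\bff}}
=\kappa(\widehat G_1)+\kappa(\widehat G_2)+\frac{\ip{\bff}{Z\bff}}{\ip{\bff}{\bff}} .
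\]
This proves \eqref{eq:ray}. A Rayleigh quotient of $Z$ lies between its extreme eigenvalues, which are $1/(1-\lambda_1)$ and $1/(1-\lambda_{n-1})$.
\end{proof}

Now suppose that $G$ is a tree. For an edge $g\ne e$, let $S_g$ be its \emph{far side}, that is, the side that does not contain $e$. For $k=1,2$ define
\[
Q_k=\sum_{g\text{ edge of }\widehat G_k}\frac{\vol(S_g)^2}{a_g},
\qquad
\delta_k=\binom{w_k}3-Q_k,
\]
where $\binom z3=z(z-1)(z-2)/6$ for real $z$.

\begin{corollary}\label{cor:tree}
For every edge $e$ of a weighted tree, possibly with loops,
\begin{equation}\label{eq:squares}
c(e)=\frac{w_1w_2}{w}\left(\frac1{a_e}+\frac{Q_1}{w_1^2}+\frac{Q_2}{w_2^2}\right).
\end{equation}
If $a_e=1$, this can be written as
\begin{equation}\label{eq:delta}
c(e)=\frac{w_1w_2+2}6-\frac1w\left(\frac{w_2}{w_1}\,\delta_1+\frac{w_1}{w_2}\,\delta_2\right).
\end{equation}
\end{corollary}
\begin{proof}
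We have $\ip{\ones_{V_1}}{\bff}=1$. If $g$ is an edge of $\widehat G_k$, then $S_g\subset V_k$, and so $\ip{\ones_{S_g}}{\bff}=\pm\vol(S_g)/w_k$. Hence Lemma~\ref{lem:tree} turns \eqref{eq:ray} into \eqref{eq:squares}. For \eqref{eq:delta}, add the two identities
\[
\frac12+\frac{Q_k}{w_k^2}=\frac{w_k}6+\frac1{3w_k}-\frac{\delta_k}{w_k^2},\qquad k=1,2,
\]
and multiply by $w_1w_2/w$.
\end{proof}

\begin{remark}
The two interpretations of \eqref{eq:def} in \cite[Proposition 1 and Theorem 3]{bklm} are quickly recovered. For $0<\rho<1$, the regularized centrality used there is
\[
c_\rho(e)=\frac1{1-\rho}-\Biggl(\frac1{1-\rho}+\sum_{j=1}^{n-2}\frac1{1-\rho\mu_j}-\sum_{j=1}^{n-1}\frac1{1-\rho\lambda_j}\Biggr).
\]
As in \cite{bklm}, the poles cancel and $c_\rho(e)\to c(e)$ as $\rho\to1$. The limit is positive by \eqref{eq:bounds}.

Next, partition $P$ into blocks $P_{k\ell}$ according to $V_1,V_2$. By \eqref{eq:energy}, $I-P_{22}$ is positive definite. Extend any $\by\in\mathbb R^{V_1}$ by the constant $y_u$ on $V_2$. Then \eqref{eq:key} reads
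\[
P_{11}\by+P_{12}(y_u\ones)=\widehat P_1\by,\qquad P_{21}\by+P_{22}(y_u\ones)=y_u\ones .
\]
Eliminating $y_u\ones$ shows that $\widehat P_1$ is the stochastic complement $P_{11}+P_{12}(I-P_{22})^{-1}P_{21}$. The case of $\widehat P_2$ is symmetric.
\end{remark}

\section{Centrality of edges in one-path graphs}\label{sec:path}
Along an unbranched stretch of unit edges, the volumes $\vol(S_g)$ increase in steps of $2$. Since $z^2=\binom{z+2}3-\binom z3$, their squares telescope:
\begin{equation}\label{eq:tel}
z^2+(z+2)^2+\dots+(z'-2)^2=\binom{z'}3-\binom z3 .
\end{equation}
Here $z'-z$ is a nonnegative even integer, and the sum is empty if $z'=z$.

\begin{theorem}\label{th:path}
Let $G$ be the path $1,2,\dots,n$ with unit edge weights, and with loops of weights $\alpha,\beta\ge0$ at the vertices $1$ and $n$. For $e=\{m,m+1\}$, $1\le m<n$,
\[
c(e)=\frac{w_1w_2+2}6-\frac1{6w}\left((\alpha^3-\alpha)\frac{w_2}{w_1}+(\beta^3-\beta)\frac{w_1}{w_2}\right),
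\]
where $w_1=\alpha+2m-1$ and $w_2=\beta+2(n-m)-1$. In particular,
\[
c(e)=\begin{cases}
\frac13\bigl(2m(n-m)-n+\frac32\bigr)&\text{if }\alpha=\beta=0,\\[2pt]
\frac13\bigl(2m(n-m)+1\bigr)&\text{if }\alpha=\beta=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The far sides in $V_1=\{1,\dots,m\}$ have volumes $\alpha+1,\alpha+3,\dots,w_1-2$. By \eqref{eq:tel}, $\delta_1=\binom{\alpha+1}3=(\alpha^3-\alpha)/6$. Likewise $\delta_2=(\beta^3-\beta)/6$. Now apply \eqref{eq:delta}.
\end{proof}

\begin{remark}
For general $\alpha,\beta$, the result is stated in \cite{bklm} as the difference \eqref{eq:def}, together with the value of Kemeny's constant of such a path. That value also follows from Lemma~\ref{lem:tree}. Summing the lemma over an orthonormal basis of $\ones^\perp$ gives, by Parseval's identity,
\[
\kappa(G)=\sum_{g\in E}\frac{\vol(S_g)\,(w-\vol(S_g))}{a_g\,w}
\]
for every weighted tree, possibly with loops (see \cite{zeng} for the case without loops). For the path of Theorem~\ref{th:path}, this is
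\begin{align*}
\kappa(G)&=\frac1w\sum_{j=1}^{n-1}(\alpha+2j-1)\bigl(\beta+2(n-j)-1\bigr)\\
&=\frac{n-1}{2n-2+\alpha+\beta}\left(\alpha\beta+(\alpha+\beta)(n-1)+\frac{2(n-1)^2+1}3\right),
\end{align*}
in agreement with \cite[Theorem 6]{bklm}.
\end{remark}

\section{Centrality of edges in trees with three branches}\label{sec:three}
From now on, trees have unit edge weights and no loops. A side with $j$ vertices contains $j-1$ edges and meets one more, so its volume is $2j-1$. We write
\[
\varphi(j)=\binom{2j+1}3=\frac{4j^3-j}3 .
\]
Let $E_{p,q,r}$ consist of three paths of lengths $p,q,r$ issuing from vertex $1$, the first being $1,2,\dots,p+1$. By symmetry it is enough to consider the edges of this branch.

\begin{theorem}\label{th:three}
In $E_{p,q,r}$, let $e=\{i,i+1\}$ with $1\le i\le p$. Put $s=p+q+r$, $n_1=p+1-i$, $n_2=q+r+i$ and $w_k=2n_k-1$. Then
\begin{align}
c(e)&=\frac{w_1w_2+2}6-\frac{2qr(q+r)\,w_1}{s\,w_2}\label{eq:three}\\
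&=\frac23n_1n_2+2qr\,\frac{2i-1}{2i-1+2q+2r}-\left(\frac s3-\frac16+\frac{2pqr}s\right).\label{eq:three2}
\end{align}
\end{theorem}
\begin{proof}
Take $V_1=\{i+1,\dots,p+1\}$, so that $|V_k|=n_k$ and $w=2s$. The far sides in $V_1$ have volumes $1,3,\dots,w_1-2$, so $\delta_1=0$ by \eqref{eq:tel}. Those in $V_2$ form three progressions, one for each branch:
\[
1,3,\dots,2q-1;\qquad 1,3,\dots,2r-1;\qquad 2(q+r)+1,\dots,w_2-2 .
\]
The last one is empty if $i=1$. By \eqref{eq:tel}, $Q_2=\varphi(q)+\varphi(r)+\binom{w_2}3-\varphi(q+r)$, that is,
\[
\delta_2=\varphi(q+r)-\varphi(q)-\varphi(r)=4qr(q+r).
\]
Now \eqref{eq:delta} gives \eqref{eq:three}. The form \eqref{eq:three2}, which is that of \cite[Theorem 12]{bklm}, follows from $w_1w_2=4n_1n_2-2s-1$ and
\[
\frac{(q+r)\,w_1}{s\,w_2}=\frac{2(q+r)}{w_2}-\frac{q+r}s=\frac ps-\frac{2i-1}{w_2}.\qedhere
\]
\end{proof}

\subsection{A generalization}\label{sec:gen}
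The case of more than three branches is outlined in \cite{bklm} without a final formula. The telescoping above applies to any tree. Root each side of $e$ at its endpoint of $e$, and let $m_y$ be the number of vertices in the subtree with root $y$.

\begin{theorem}\label{th:all}
For every edge $e$ of an unweighted tree without loops, $c(e)$ is given by \eqref{eq:delta} with $w_k=2|V_k|-1$ and
\begin{equation}\label{eq:all}
\delta_k=\frac43\sum_{y\in V_k}\Bigl((m_y-1)^3-\sum_{z\text{ child of }y}m_z^3\Bigr).
\end{equation}
Consequently $c(e)\le(w_1w_2+2)/6$, with equality if and only if the tree is a path.
\end{theorem}
\begin{proof}
The edge from a non-root vertex $y\in V_k$ to its parent contributes $(2m_y-1)^2=\varphi(m_y)-\varphi(m_y-1)$ to $Q_k$. For the root $y$ we have $\binom{w_k}3=\varphi(m_y-1)$. Hence
\[
\delta_k=\sum_{y\in V_k}\Bigl(\varphi(m_y-1)-\sum_{z\text{ child of }y}\varphi(m_z)\Bigr).
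\]
Since $m_y-1$ is the sum of the $m_z$ over the children of $y$, the linear terms of $\varphi$ cancel, and \eqref{eq:all} follows. For the same reason, the term of $y$ in \eqref{eq:all} is zero if $y$ has at most one child, that is, if $d_y\le2$, and it is positive otherwise.
\end{proof}

For instance, let branches of lengths $p,q_1,\dots,q_h$ issue from one vertex, and let $s$ be their total length. For the $i$th edge of the first branch, counted from the centre, only the centre contributes to \eqref{eq:all}. With $w_1=2(p-i)+1$ and $w_2=2s-w_1$, we get
\[
c(e)=\frac{w_1w_2+2}6-\frac{2w_1}{3s\,w_2}\Bigl((s-p)^3-\sum_{j=1}^hq_j^3\Bigr).
\]

\begin{example}
Let $e$ be an edge at the root of the complete binary tree with $15$ vertices. Then $w_1=13$, $w_2=15$ and $\delta_1=\delta_2=216+8+8=232$. Thus
\[
c(e)=\frac{197}6-\frac{232}{28}\left(\frac{15}{13}+\frac{13}{15}\right)=16.0919\ldots,
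\]
which is the value computed numerically in \cite[Table 1]{bklm}.
\end{example}

\section{Conclusions}\label{sec:conc}
Evaluating $\trace Z$ in an eigenbasis of the cut graph accounts for $\kappa(\widehat G_1)$ and $\kappa(\widehat G_2)$ term by term, and the one remaining diagonal entry is $c(e)$. This gives the bounds of \cite{bklm} for all connected weighted graphs. On a weighted tree it gives the expression \eqref{eq:squares}, which involves no subtraction. For unit edge weights, the telescoping sum \eqref{eq:tel} then yields the formulas of \cite{bklm} for one-path graphs and for three branches, and their extension to all unweighted trees.

\end{document}
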